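\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cF{\mathcal F}
\def\cJ{\mathcal J}\def\cX{\mathcal X}\def\cY{\mathcal Y}
\def\sB{\mathbb B}\def\sE{\mathbb E}\def\sN{\mathbb N}\def\sP{\mathbb P}\def\sR{\mathbb R}
\def\fR{\mathfrak R}\def\dd{\mathrm d}\def\one{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Exp}{\mathsf{Exp}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
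\DeclareMathOperator{\dist}{dist}

\title[Minimax regret for online pricing]{Sharp Minimax Regret for Online Pricing and the Limits of $\epsilon$-Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\epsilon$-policy gradient algorithm of Szpruch, Treetanthiploet and Zhang learns a $d$-dimensional demand parameter from an exploration policy that delivers information $\rho$ in every direction. With actions in an $m$-dimensional ball, we determine the minimax regret in their framework up to constant factors, for all $d$, $m$, $\rho$ and horizons $T$. If $m\le 2^d$ and $T\ge d/\rho$, it is $\sqrt{dmT\ln(1+1/(m\rho))}$. For algorithms that, like theirs, read the responses only through a compatible convex loss, it is $\sqrt{dT/\rho}$, whichever loss is used. For a single price with purchase feedback and $\rho$ of order $1/d$, the two rates are $\sqrt{dT\ln d}$ and $d\sqrt T$.
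\end{abstract}

\maketitle

\section{Problem formulation}

A seller can learn about demand in two ways. She can run an experiment that identifies the parameter of a demand model, and pay a fixed cost for each customer involved. Or she can perturb her current price and watch the revenue, which costs little and reveals little. The $\epsilon$-policy gradient ($\epsilon$-PG) algorithm of Szpruch, Treetanthiploet and Zhang \cite{STZ} takes the first route. It fits the parameter by minimizing a convex loss and moves the pricing policy along the gradient of the fitted reward.

Suppose that the parameter has dimension $d$, the information matrices have norm at most one, and their mean under the exploration policy is at least $\rho I_d$. The calculation behind \cite[Theorem 2.4]{STZ} then bounds the regret by a multiple of $(d+\rho^{-1}\ln(dT))\sqrt T$. We ask:

\medskip
\emph{How much of this regret is forced by the problem, and how much by the method?}
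\medskip

\noindent We answer both parts up to constant factors.

\subsection*{Motivating example}

A retailer quotes one price to each customer and sees whether the customer buys. In a generalized linear model for such a response, the information matrix has rank one, so $\rho\le 1/d$. The bound above is then at best $d\sqrt T\ln(dT)$.

For generalized linear demand, a better tuned experiment gives regret $\sqrt{dT}$ up to logarithms \cite{ZJY}. The framework of \cite{STZ} is much wider, because the reward gradient need only be Lipschitz in the parameter. Our results show that in this framework no tuning and no choice of loss gives the same gain. Almost all of it can still be had, by combining the experiment with price perturbations.

\subsection*{Problem formulation}

The action set $\cA$ is the closed unit ball of $\sR^m$, where $m\in\sN\cup\{\infty\}$ and $\sR^\infty$ stands for $\ell^2$. Features $x_1,x_2,\dots\in\cX$ are independent with law $\mu$. In round $t$ the agent sees $x_t$, picks $a_t\in\cA$, observes a response $y_t\sim\pi_{\theta^\star}(\cdot|x_t,a_t)$ in $\cY$, and earns $r(x_t,a_t,y_t)$. She knows $r$, the family $(\pi_\theta)$ and the horizon $T$, but not $\theta^\star$ or $\mu$. Set
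\[
\bar r_\theta(x,a)=\int_\cY r(x,a,y)\,\pi_\theta(\dd y|x,a),\qquad
\Reg_T=\sum_{t=1}^T\Big(\sup_{a\in\cA}\bar r_{\theta^\star}(x_t,a)-\bar r_{\theta^\star}(x_t,a_t)\Big).
\]

\subsection*{Our work}

Theorem \ref{thm:main} gives two minimax rates, each valid for all $(d,m,\rho,T)$. One is over all algorithms. The other is over \emph{loss-based} algorithms, a class that contains $\epsilon$-PG with arbitrary exploration and learning rates. The table lists special cases for $d\ge2$ and $T\ge d^2$. Every entry is both an upper and a lower bound.

\begin{center}
\begin{tabular}{llcc}
\toprule
Information & Actions & Loss-based algorithms & All algorithms\\
\midrule
$\rho\asymp1$ & any $m$ & $\sqrt{dT}$ & $\sqrt{dT}$\\
$\rho\asymp1/d$ & $m\ge d$ & $d\sqrt T$ & $d\sqrt T$\\
$\rho\asymp1/d$ & $m=1$ & $d\sqrt T$ & $\sqrt{dT\ln d}$\\
$\rho=0$ & $m=1$ & $T$ & $\sqrt{dT\ln T}$\\
$\rho=0$ & $m=\infty$ & $T$ & $T^{(d+2)/(d+4)}$\\
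\bottomrule
\end{tabular}
\end{center}

Thus at $\rho\asymp 1/d$ only the logarithm can be removed from the bound of \cite{STZ}, unless the action dimension is much smaller than $d$ and the method is changed. For a single price, such an exploration policy is worth exactly the replacement of $\ln T$ by $\ln d$.

The results are information-theoretic. Our optimal algorithm may keep exponentially many candidate parameters, our hard models depend on $T$, and we do not optimize the dependence on the regularity constants. Remark \ref{rem:ball} explains why we take the actions in a ball.

\subsection*{Our approaches and most related works}

\subsubsection*{Parametric pricing}

Broder and Rusmevichientong \cite{BR} derived a $\sqrt T$ lower bound from an uninformative price. For generalized linear demand with features, Zhao, Jiang and Yu \cite{ZJY} improved the $\widetilde O(d\sqrt T)$ bound of Ban and Keskin \cite{BK} to $\widetilde O(\sqrt{dT})$, and proved an $\Omega(\sqrt{dT})$ lower bound. For linear demand, Chai, Duan, Fan and Wang \cite{CDFW} follow a pilot experiment with local perturbations. They obtain $\widetilde O(\sqrt T)$ for $T>d^4$, under conditions on the features. Our algorithm has the same two stages. These upper bounds rely on a linear index, and our lower bounds show that they do not extend to the class of \cite{STZ}. We know of no earlier lower bound for this class in terms of $\rho$.

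\subsubsection*{Contextual bandits and expert advice}

For a class of $N$ reward functions, the known regret bounds are $\widetilde O(\sqrt{mT\ln N})$ when the rewards are linear in the action \cite{XZ}, and $\widetilde O(\mathrm{poly}(m)\sqrt{T\ln N})$ when they are concave \cite{FKQR}. For smooth gradient-dominated rewards, which need not be concave, we find the exact order $\sqrt{mT\ln(1+N/m)}$; see Remark \ref{rem:finite}.

The same expression is known for $m$-armed bandits with $N$ experts. There the upper bound is due to Kale \cite{Kale}. The lower bound is due to Chase, Ito and Mehalel \cite{CIM}, who build on \cite{Ito,CEEO} and use an adaptive adversary. We borrow the Tsallis regularizer \cite{AB}, its tuning \cite{Kale,CEEO} and the idea of random advice from that literature. We also use one-point gradient estimates \cite{FKM}, a reduction to online regression in the spirit of \cite{FR}, and localized perturbations of a quadratic as in \cite{Shamir}.

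Two steps appear to be new. The upper bound plays near a stationary point of a mixture of models, and gives each heavily weighted model a perturbation direction of its own. The lower bound follows a potential of the likelihood ratios, which handles i.i.d.\ features and both sources of information at once.

\subsection*{Notation}

We write $\sB^d$ for the closed unit ball of $\sR^d$, $v^{(i)}$ for the $i$-th coordinate of $v$, $e_i$ for the basis vectors and $\Pi$ for the projection onto $\cA$. All maps are assumed jointly measurable, and $1/0=\infty$. The relation $\asymp$ means equality up to constant factors. Finally,
\[
\psi_m(z)=m\ln(1+z/m)\quad(m<\infty),\qquad \psi_\infty(z)=z .
\]
This function is increasing and concave, with $\psi_m(z)\le z$ and $\psi_m(1)\ge\ln2$.

\section{Main results}

\subsection{Assumptions and the minimax regret}

Fix constants $L_a,L_\theta\ge1$ and $\gamma_a\in(0,1/100]$, and let $\rho\in[0,1]$. The first three assumptions are normalized forms of those in \cite{STZ}.

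\begin{Assumption}
The parameter $\theta^\star$ lies in a known set $\Theta\subset\sB^d$, and $|r|\le1$.
\end{Assumption}

\begin{Assumption}
There are a known loss $\ell(\theta,x,a,y)$, twice differentiable in $\theta\in\sR^d$, and matrices $H(x,a)\succeq0$ such that $\nabla_\theta^2\ell\succeq H$ and
\[
\int_\cY e^{\lambda^\top\nabla_\theta\ell(\theta,x,a,y)}\,\pi_\theta(\dd y|x,a)\le e^{\lambda^\top H(x,a)\lambda}
\quad\text{for all }\theta\in\Theta,\ \lambda\in\sR^d,\ x\in\cX,\ a\in\cA .
\]
\end{Assumption}

\begin{Assumption}
We have $H\preceq I_d$, and a known kernel $\pi_\Exp$ satisfies
\[
\bar H\coloneqq\int H(x,a)\,\pi_\Exp(\dd a|x)\,\mu(\dd x)\succeq\rho I_d .
\]
\end{Assumption}

For $\rho=0$ the last two assumptions impose nothing, since one may take $\ell=0$ and $H=0$. For a differentiable $f:\cA\to\sR$, define the projected gradient
\[
G_f(a)=L_a\big(\Pi(a+\nabla f(a)/L_a)-a\big).
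\]

\begin{Assumption}
For all $\theta\in\Theta$ and $x\in\cX$, the function $f=\bar r_\theta(x,\cdot)$ has an $L_a$-Lipschitz gradient and
\begin{equation}\label{eq:pl}
\frac{\|\nabla f(a)\|^2}{2L_a}\le\sup_\cA f-f(a)\le\frac{\|G_f(a)\|^2}{2\gamma_a},\qquad a\in\cA .
\end{equation}
Moreover, $\|\nabla_a\bar r_\theta(x,a)-\nabla_a\bar r_{\theta'}(x,a)\|\le L_\theta\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$, $x\in\cX$ and $a\in\cA$.
\end{Assumption}

\begin{Remark}\label{rem:ball}
In \cite[(H.4)]{STZ}, $f$ is bounded and smooth on a whole Hilbert space, and satisfies the Polyak--\L ojasiewicz (PL) inequality there. This forces $f$ to be constant. Indeed, one descent step shows that $\|\nabla f(a)\|^2\le2L_a(f(a)-\inf f)$. Hence $\gamma_a(\sup f-f(a))\le L_a(f(a)-\inf f)$, and we may let $f(a)\to\inf f$. A related conflict is noted in \cite{KNS}.

We therefore adopt the constrained setting that \cite{STZ} suggest after stating their assumption. On a whole space, \eqref{eq:pl} is exactly their PL inequality, because $G_f=\nabla f$ and the left half follows from smoothness. On the ball, the right half is a projected PL inequality (see e.g.\ \cite{RGL}), and the left half excludes optima at which the constraint binds. Our hard models have $G_f=\nabla f$, so the lower bounds also hold under the unprojected inequality.
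\end{Remark}

Call an algorithm \emph{loss-based} if it uses each response $y_t$ only through the function $\theta\mapsto\nabla_\theta\ell(\theta,x_t,a_t,y_t)$ on $\sB^d$. It may use the model, the features and its own randomness in any way. Projected $\epsilon$-PG, $\epsilon$-greedy and explore-then-commit are loss-based when they minimize the empirical risk over $\sB^d$, with any regularizer. If $\ell$ is quadratic in $\theta$, as in Example \ref{ex:hard}, they may also minimize over $\sR^d$, as in \cite{STZ}.

Define
\[
\fR=\sup_{\text{models}}\ \inf_{\text{algorithms}}\ \sup_{\theta^\star,\,\mu}\ \sE[\Reg_T],
\]
where a model consists of $(\cX,\cY,r,\Theta,\pi,\ell,H,\pi_\Exp)$ and the suprema are subject to (H.1)--(H.4). Define $\fR^{\rm loss}$ in the same way, with the infimum restricted to loss-based algorithms. For $q\ge1$ put
\[
\Psi(q)=\min\Big\{\frac d{\rho q^2},\ \frac T{q^4}\Big\}.
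\]
This function decreases to zero, and $\Psi(1)\ge1\ge\psi_m(1)$. So there is a unique $q_\star\ge1$ with
\begin{equation}\label{eq:balance}
\psi_m(q_\star^d)=\Psi(q_\star).
\end{equation}

\begin{Theorem}\label{thm:main}
For all $d,T\in\sN$, $m\in\sN\cup\{\infty\}$ and $\rho\in[0,1]$,
\[
\fR\asymp\sqrt{T\,\Psi(q_\star)},\qquad
\fR^{\rm loss}\asymp\sqrt{T\,\Psi(1)}=\min\big\{T,\sqrt{dT/\rho}\big\}.
\]
The constants in the lower bounds are absolute. Those in the upper bounds depend only on $L_a$, $L_\theta$ and $\gamma_a$.
\end{Theorem}

This follows from Theorems \ref{thm:lower} and \ref{thm:upper} below. Equation \eqref{eq:balance} can be read as follows. Pricing with accuracy $h$ costs $Th^2$. Spending as much on $\pi_\Exp$ locates $\theta^\star$ within distance $qh$, where $Th^4=\Psi(q)$. About $q^d$ candidates remain, and perturbations of size $h$ separate them once $Th^4$ reaches $\psi_m(q^d)$.

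\begin{Corollary}\label{cor:closed}
If $m\le2^d$, then
\[
\fR\asymp\sqrt{dmT\,\ln\Big(1+\frac1m\min\Big\{\frac1\rho,\frac Td\Big\}\Big)} .
\]
If $m=\infty$, then $\fR\asymp\min\big\{(d/\rho)^{\frac d{2d+4}}\sqrt T,\ T^{\frac{d+2}{d+4}}\big\}$.
\end{Corollary}

The proof is in Section \ref{sec:closed}. The table follows, since $\Psi(q_\star)$ is nondecreasing in $m$ and at most $\Psi(1)$.

\subsection{Hard pricing models and lower bounds}

In the next example, each of $N$ parameter values shifts the optimal action slightly, in a direction that changes at random from one customer to the next. High prices give linear information about the parameter.

\begin{Example}\label{ex:hard}
Let $\kappa=10^{-3}$, $\delta\in(0,1/10]$ and $R\in(0,1/2]$. Let $\theta_1,\dots,\theta_N$ be points of the cube $[-R/\sqrt d,R/\sqrt d]^d$ at mutual distances at least $2\delta$, and put $k=\min\{m,N\}$.

A feature is $x=(i,v_1,\dots,v_N)$. Its components are independent, $i$ is uniform on $\{1,\dots,d\}$, and each $v_j$ is uniform on $\{\pm k^{-1/2}\}^k\subset\sR^k\subset\sR^m$. Define
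\[
F_x(\theta)=\sum_{j=1}^N\Big(1-\frac{\|\theta-\theta_j\|}\delta\Big)_+v_j,\qquad
U(a)=\frac a\delta\Big(1-\frac{\|a\|^2}{\delta^2}\Big)_+^2,\qquad
\phi(a)=(2a^{(1)}-1)_+^2 .
\]
For $\theta\in\Theta=\sB^d$ let
\begin{equation}\label{eq:hard}
\bar r_\theta(x,a)=\frac16+\kappa\Big(-16\|a\|^2+\delta^2\langle F_x(\theta),U(a)\rangle+\alpha\,\theta^{(i)}\phi(a)\Big).
\end{equation}
The price is $P(a)=(2+a^{(1)})/3$, and any other coordinates of $a$ are further attributes of the offer. The customer buys with probability $\bar r_\theta(x,a)/P(a)$. The reward is $P(a)$ after a purchase and $0$ otherwise. The policy $\pi_\Exp$ always plays $e_1$. There are two cases.
\begin{enumerate}
\item If $\rho d\le8\kappa^2$, put $\alpha=\sqrt{\rho d/(8\kappa^2)}$. The response is the purchase indicator $y$, and
\[
\ell=4\big(y-\tfrac16+16\kappa-\kappa\alpha\theta^{(i)}\big)^2\,\one_{\{a=e_1\}} .
\]
\item Otherwise put $\alpha=0$. The response also contains an independent signal $\xi\sim\mathcal N(\sqrt{\rho/2}\,\phi(a)\theta,I_d)$, and $\ell=\|\xi-\sqrt{\rho/2}\,\phi(a)\theta\|^2$.
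\end{enumerate}
\end{Example}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $(d,m,\rho,T)$, each of the following holds for some model of Example \ref{ex:hard}, even if $\mu$ is known.
\begin{enumerate}
\item Every algorithm has $\sup_{\theta^\star}\sE[\Reg_T]\ge c\sqrt{T\Psi(q_\star)}$.
\item For every loss satisfying (H.2), every algorithm based on that loss has $\sup_{\theta^\star}\sE[\Reg_T]\ge c\sqrt{T\Psi(1)}$.
\end{enumerate}
These models satisfy (H.1)--(H.4). Their expected revenue is strongly concave, and their demand decreases strictly with the price.
\end{Theorem}

The proof is in Section \ref{sec:lower}.

\subsection{An optimal algorithm and its regret}

We first treat a finite list of candidate parameters.

\begin{Algorithm}\label{alg:agg}
The inputs are $\theta_1,\dots,\theta_N\in\Theta$ and $h\in(0,1]$. Put
\[
k=\min\{m,N\},\qquad \beta=\frac1{2+\ln(N/k)},\qquad \eta=\frac{h^2}{96L_ak^{1-\beta}} .
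\]
Round $t$ has four steps, in which we omit the index $t$.
\begin{enumerate}
\item Let $p$ be the probability vector that maximizes
\begin{equation}\label{eq:ftrl}
\eta\sum_{s<t}\langle p,\hat z_s\rangle+\frac1{\beta(1-\beta)}\sum_{j=1}^Np_j^{1-\beta}.
\end{equation}
Put $\Gamma_j=k^{1-\beta}p_j^{-\beta}$. Let $\cJ=\{1,\dots,N\}$ if $m\ge N$, and $\cJ=\{j:p_j>1/m\}$ if $m<N$.
\item Observe $x$ and let $f=\sum_jp_j\bar r_{\theta_j}(x,\cdot)$. Starting at $0$, iterate $\bar a\leftarrow\bar a+G_f(\bar a)/L_a$ until $\|G_f(\bar a)\|\le h$. Put $g_j=\nabla_a\bar r_{\theta_j}(x,\bar a)$, $\bar g=\sum_jp_jg_j$ and $w_j=g_j-\bar g$.
\item Select at most one probe. Probe $j\in\cJ$ has probability $1/(2\Gamma_j)$ and sets $u=\pm w_j/\|w_j\|$ with a fair sign, or $u=0$ if $w_j=0$. If $m<N$, probe $0$ has probability $1/2$ and draws $u$ uniformly from the unit sphere. If no probe is selected, $u=0$.
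\item Play $a=(1-h)\bar a+hu$, observe $y$, and set
\[
\hat z_j=\frac{2W_j}h\,r(x,a,y)\,\langle w_j,u\rangle-\frac12\langle w_j,g_j+\bar g\rangle ,
\]
where $W_j=\Gamma_j\one_{\{\text{probe }j\}}$ for $j\in\cJ$, and $W_j=m\one_{\{\text{probe }0\}}$ for $j\notin\cJ$.
\end{enumerate}
\end{Algorithm}

The weights $p_j$ are positive, because $p_j^{1-\beta}$ has infinite slope at $0$. Step (2) ends within $4L_a/h^2$ iterations, because each one raises $f$ by at least $\|G_f\|^2/(2L_a)$. Step (3) is well defined, because $|\cJ|\le k$ and hence $\sum_{j\in\cJ}p_j^\beta\le k^{1-\beta}$.

From now on, $C$ denotes constants that depend only on $L_a$, $L_\theta$ and $\gamma_a$.

\begin{Proposition}\label{prop:agg}
Under (H.1) and (H.4), Algorithm \ref{alg:agg} satisfies
\[
\sE[\Reg_T]\le C\Big(T\min_j\|\theta_j-\theta^\star\|^2+Th^2+\frac{\psi_m(N)}{h^2}\Big).
\]
\end{Proposition}

The proof is in Section \ref{sec:agg}. We place the candidates around a pilot estimate, on a grid that becomes coarser far from its center. The grid is a form of Pierce's quantization lemma \cite{Pierce}, proved in Section \ref{sec:grid}.

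\begin{Lemma}\label{lem:grid}
For each real $q\ge1$ there is a nonempty set $\cC_q\subset\sR^d$ with $|\cC_q|\le q^d$ and $\dist(z,\cC_q)\le24(1+\|z\|^2)/q$ for all $z\in\sR^d$.
\end{Lemma}

\begin{Algorithm}\label{alg:full}
The input is $q\in[1,q_\star]$. Put
\[
h=(\Psi(q)/T)^{1/4},\qquad n=\lceil Th^2\rceil,\qquad R=\min\big\{1,\sqrt{d/(\rho n)}\big\},
\]
and fix a finite $h$-net $\Theta_h\subset\Theta$ of $\Theta$.
\begin{enumerate}
\item Follow $\pi_\Exp$ for $n$ rounds. Let $\hat\theta$ be the minimizer of least norm of $\sum_{t\le n}\ell(\cdot,x_t,a_t,y_t)$ over $\sB^d$.
\item Round each point of $\hat\theta+R\,\cC_q$ to a nearest point of $\Theta_h$. Run Algorithm \ref{alg:agg} with these candidates and with $h$ for the remaining rounds.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{thm:upper}
Under (H.1)--(H.4), Algorithm \ref{alg:full} has $\sE[\Reg_T]\le C\sqrt{T\Psi(q)}$ for every $q\in[1,q_\star]$. For $q=1$ it is loss-based.
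\end{Theorem}

The proof is in Section \ref{sec:upper}.

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

In Example \ref{ex:hard}, write $\nu_j=\pi_{\theta_j}$ and $\cA_+=\{a\in\cA:a^{(1)}>1/2\}$. Let $\nu_0$ be the response kernel obtained by replacing $F_x$ and $\phi$ by zero. The next lemma is proved in Section \ref{sec:example}.

\begin{Lemma}\label{lem:example}
Example \ref{ex:hard} satisfies (H.1)--(H.4), with strongly concave revenue and strictly decreasing demand. All its response laws are equivalent to $\nu_0$. There is $t_0\in[1/40,1/32]$ such that
\begin{equation}\label{eq:gap}
\sup_\cA\bar r_{\theta_j}(x,\cdot)-\bar r_{\theta_j}(x,a)\ge8\kappa\|a-t_0\delta v_j\|^2 .
\end{equation}
Moreover, with $\sigma=\delta^4$ and $\omega=11\rho R^2$, at every $(x,a)$,
\begin{equation}\label{eq:chi}
\max\{\chi^2(\nu_j\|\nu_0),\chi^2(\nu_0\|\nu_j)\}\le\sigma\langle v_j,U(a)\rangle^2+\omega\one_{\cA_+}(a).
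\end{equation}
\end{Lemma}

Draw $J$ uniformly from $\{1,\dots,N\}$ and generate the responses from $\nu_J$. Let $\cF_t$ be generated by the algorithm's random seed and the first $t$ rounds. Put $p_{t,j}=\sP(J=j|\cF_t)$ and $n_t=\#\{s\le t:a_s\in\cA_+\}$.

The following lemma is the main step. Its potential is quadratic in small likelihood ratios and linear in large ones. The linear part limits what the agent gains by aiming her perturbations at the most likely candidates.

\begin{Lemma}\label{lem:info}
Let the features be as in Example \ref{ex:hard}. Let $\nu_0,\dots,\nu_N$ be any equivalent kernels satisfying \eqref{eq:chi} for some $\sigma,\omega\ge0$. If $B\ge0$ and
\begin{equation}\label{eq:N}
N\ge64\,(1+36\sigma T)\exp(16\sigma T/k+4\omega B),
\end{equation}
then every algorithm satisfies $\sE[\one_{\{n_t\le B\}}\max_jp_{t,j}]\le1/4$ for $0\le t\le T$.
\end{Lemma}

\begin{proof}
We start with two estimates. First, for $c_1,\dots,c_N\in[0,1]$ and $S=\sum_jc_jv_jv_j^\top$,
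\begin{equation}\label{eq:matrix}
\sE\|S\|_\op\le18+\frac4k\sum_jc_j .
\end{equation}
Indeed, for a unit vector $u\in\sR^k$, the variable $X_j=\sqrt k\langle v_j,u\rangle$ satisfies $\sE e^{\lambda X_j}\le e^{\lambda^2/2}$. Hence $\sE e^{c_jX_j^2/4}\le(1-c_j/2)^{-1/2}\le e^{c_j/2}$, and $\sE e^{ku^\top Su/4}\le e^{\sum_jc_j/2}$. The unit sphere has a $\frac14$-net of at most $9^k$ points, and $\|S\|_\op\le2\max u^\top Su$ over this net. Jensen's inequality gives $\sE\|S\|_\op\le\frac8k(k\ln9+\frac12\sum_jc_j)$, which implies \eqref{eq:matrix}.

Second, let $\varphi(z)=z-\ln(1+z)$ and $s(z)=z/(1+z)$ for $z\ge0$. Differentiation shows that
\begin{equation}\label{eq:phi}
s(z)^2\le2\varphi(z)\le z^2,\qquad z\le1+2\varphi(z).
\end{equation}
Let $Q>0$ have mean one, and write $s=s(z)$. We use $-\ln(1+y)\le-y+y^2/(1+y)$, and then $(1-s+sQ)^{-1}\le1-s+s/Q$, to get
\begin{equation}\label{eq:step}
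\sE\varphi(zQ)-\varphi(z)=-\sE\ln\big(1+s(Q-1)\big)
\le s^2\max\Big\{\sE(Q-1)^2,\ \sE\frac{(Q-1)^2}Q\Big\}.
\end{equation}
For $Q=\dd\nu_j/\dd\nu_0$ under $\nu_0$, the last two expectations are the divergences in \eqref{eq:chi}.

Now let $\sE_0$ refer to responses generated by $\nu_0$, and let $L_{t,j}$ be the likelihood ratio of $\nu_j$ to $\nu_0$ after $t$ rounds. Define
\[
\Lambda=\exp(8\sigma T/k+2\omega B),\qquad M=8\Lambda,\qquad
\Phi_t=e^{-2\omega n_t}\sum_j\varphi(L_{t,j}/M).
\]
Put $c_j=s(L_{t-1,j}/M)^2$. By \eqref{eq:step}, \eqref{eq:chi}, \eqref{eq:phi} and $\|U\|\le1$,
\begin{align*}
\sE_0[\Phi_t|\cF_{t-1},x_t]
&\le e^{-2\omega n_t}\Big[\big(1+2\omega\one_{\cA_+}(a_t)\big)\sum_j\varphi(L_{t-1,j}/M)+\sigma\sum_jc_j\langle v_{t,j},U(a_t)\rangle^2\Big]\\
&\le\Phi_{t-1}+\sigma e^{-2\omega n_{t-1}}\Big\|\sum_jc_jv_{t,j}v_{t,j}^\top\Big\|_\op .
\end{align*}
The feature $x_t$ is independent of $\cF_{t-1}$. So \eqref{eq:matrix} and \eqref{eq:phi} give $\sE_0\Phi_t\le(1+8\sigma/k)\sE_0\Phi_{t-1}+18\sigma$, and therefore
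\[
\sE_0\Phi_t\le e^{8\sigma T/k}\Big(\frac N{2M^2}+18\sigma T\Big).
\]
On $\cF_t$ the mixture law has density $N^{-1}\sum_jL_{t,j}$, and $p_{t,j}=L_{t,j}/\sum_lL_{t,l}$. The last inequality in \eqref{eq:phi} now yields
\begin{align*}
\sE\big[\one_{\{n_t\le B\}}\max_jp_{t,j}\big]
&=\frac1N\sE_0\big[\one_{\{n_t\le B\}}\max_jL_{t,j}\big]
\le\frac MN\big(1+2e^{2\omega B}\sE_0\Phi_t\big)\\
&\le\frac18+\frac{8\Lambda^2(1+36\sigma T)}N\le\frac14 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: from the posterior to the regret.} Suppose that the conclusion of Lemma \ref{lem:info} holds with $B=T\delta^2$. We claim that, on average over $J$,
\begin{equation}\label{eq:bayes}
\sE[\Reg_T]\ge\kappa T\delta^2/400 .
\end{equation}
By \eqref{eq:gap}, each action in $\cA_+$ costs at least $\kappa$. This gives \eqref{eq:bayes} if $\sP(n_T>B)\ge1/4$.

Otherwise $\sE\max_jp_{t,j}\le1/2$ for all $t\le T$. Given $(\cF_{t-1},x_t)$, the action $a_t$ is fixed and $J$ has law $p_{t-1}$. The $v_{t,j}$ are independent centered unit vectors, independent of $\cF_{t-1}$. Hence
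\[
\sE\|a_t-t_0\delta v_{t,J}\|^2
\ge t_0^2\delta^2\Big(1-\sE\Big\|\sum_jp_{t-1,j}v_{t,j}\Big\|^2\Big)
=t_0^2\delta^2\Big(1-\sE\sum_jp_{t-1,j}^2\Big)\ge\frac{t_0^2\delta^2}2 .
\]
Together with \eqref{eq:gap}, this gives \eqref{eq:bayes}.

\emph{Step 2: the parameters.} Take $q=q_\star$ for part (1) and $q=1$ for part (2). Put
\[
c_0=1/6000,\qquad \delta=c_0(\Psi(q)/T)^{1/4},\qquad R=3000\,q\delta .
\]
Since $\Psi(q)\le T/q^4$, we have $\delta\le c_0$ and $R\le1/2$. Let $\{\theta_j\}$ be a maximal $2\delta$-separated subset of the cube. The balls of radius $2\delta$ around these points cover the cube, and $\mathrm{vol}(\sB^d)\le(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$. Thus
\[
N\ge\big(R/(5\delta)\big)^d=(600q)^d\ge192\,e^dq^d .
\]
Also $4\omega B=44\rho R^2T\delta^2=11c_0^2\rho q^2\Psi(q)\le d$. So \eqref{eq:N} holds whenever
\begin{equation}\label{eq:enough}
(1+36\sigma T)\,e^{16\sigma T/k}\le3q^d .
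\end{equation}
In that case \eqref{eq:bayes} is the required bound, because $T\delta^2=c_0^2\sqrt{T\Psi(q)}$.

\emph{Step 3: part (1).} For $1\le z\le N$ we have
\begin{equation}\label{eq:psi}
\big(1+\tfrac12\psi_m(z)\big)\,e^{\psi_m(z)/(2k)}\le3z .
\end{equation}
If $k=N$, the left side is at most $\frac32\sqrt e\,z$. If $k=m$, put $y=\psi_m(z)/m$, so that $e^y=1+z/m$. Then $e^{y/2}\le2z$ and $mye^{y/2}\le m(e^y-1)=z$. This proves \eqref{eq:psi}. Since $\sigma T=c_0^4\psi_m(q_\star^d)$, taking $z=q_\star^d$ gives \eqref{eq:enough}.

\emph{Step 4: part (2).} Let $(\ell,H)$ be any pair satisfying (H.2) for this model. Fix $x$ and $a\notin\cA_+$. If $\|\theta\|=1$, then $F_x(\pm\theta)=0$, so $\pi_\theta=\pi_{-\theta}=\nu_0$ at $(x,a)$. The exponential bound in (H.2) makes $\nabla_\theta\ell(\pm\theta,x,a,\cdot)$ integrable and centered under this law. Hence
\[
0=\int\big\langle\nabla_\theta\ell(\theta,x,a,y)-\nabla_\theta\ell(-\theta,x,a,y),\,2\theta\big\rangle\,\nu_0(\dd y|x,a)\ge4\,\theta^\top H(x,a)\theta .
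\]
So $H(x,a)=0$. By (H.2) again, $\nabla_\theta\ell(\theta,x,a,\cdot)=0$ almost surely under $\pi_\theta$, for each $\theta\in\sB^d$. The response laws are equivalent and the gradient is continuous in $\theta$. Therefore, almost surely, the gradient vanishes on all of $\sB^d$.

We may thus replace each $\nu_j$ by $\nu_0$ outside $\cA_+$ without changing the joint law of $J$, the features and the actions of a loss-based algorithm. The new kernels satisfy \eqref{eq:chi} with $\sigma=0$, and then \eqref{eq:enough} is immediate. Step 1 applies to the new kernels, with the regret still computed from \eqref{eq:hard}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:agg}}\label{sec:agg}

We use a standard bound for the Tsallis regularizer, proved in Section \ref{sec:ftrl}.

\begin{Lemma}\label{lem:ftrl}
Let $\beta\in(0,1/2]$, let $p_t$ maximize \eqref{eq:ftrl}, and suppose that $\eta p_{t,i}^\beta|\hat z_{t,i}|\le1/4$ for all $t,i$. Then for every $j$,
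\[
\sum_{t=1}^T\big(\hat z_{t,j}-\langle p_t,\hat z_t\rangle\big)\le\frac{2N^\beta}{\beta\eta}+2\eta\sum_{t=1}^T\sum_{i=1}^Np_{t,i}^{1+\beta}\hat z_{t,i}^2 .
\]
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{prop:agg}]
Fix a round, and let $\sE_t$ denote expectation given the past and the current feature $x$. Write
\[
f^\star=\bar r_{\theta^\star}(x,\cdot),\quad \Delta=\sup f^\star-f^\star,\quad g^\star=\nabla f^\star(\bar a),\quad \cE=g^\star-\bar g,\quad V=\sum_jp_j\|w_j\|^2 .
\]

\emph{Step 1: the regret is a gradient error.} Since $\Pi$ is nonexpansive, $\|G_{f^\star}(\bar a)\|\le h+\|\cE\|$. Also $\|a-\bar a\|\le2h$. Smoothness and the two halves of \eqref{eq:pl} give
\begin{equation}\label{eq:round}
\Delta(a)\le\Delta(\bar a)+2h\|g^\star\|+2L_ah^2\le2\Delta(\bar a)+4L_ah^2\le\frac2{\gamma_a}\big(h^2+\|\cE\|^2\big)+4L_ah^2 .
\end{equation}

\emph{Step 2: bias and variance.} The variable $\hat z_j$ estimates
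\[
z_j\coloneqq\langle w_j,g^\star\rangle-\tfrac12\langle w_j,g_j+\bar g\rangle
=\langle w_j,\cE\rangle-\tfrac12\|w_j\|^2
=\tfrac12\|\cE\|^2-\tfrac12\|g_j-g^\star\|^2 .
\]
If $w_j=0$, both vanish. Otherwise consider the mean of the first term of $\hat z_j$. For $j\in\cJ$ it is a central difference, equal to the average of $\langle w_j,\nabla f^\star\rangle$ over the segment with endpoints $(1-h)\bar a\pm hw_j/\|w_j\|$. For $j\notin\cJ$, the divergence theorem shows that it is the average of the same function over the ball $(1-h)\bar a+h\cA$. Both sets lie within distance $2h$ of $\bar a$, so
\begin{equation}\label{eq:bias}
|\sE_t\hat z_j-z_j|\le2L_ah\|w_j\| .
\end{equation}

By \eqref{eq:pl} and $|r|\le1$, all reward gradients have norm at most $2\sqrt{L_a}$. We have $\Gamma_j\ge1$ for all $j$, and $\Gamma_j\ge m$ for $j\notin\cJ$. Hence $W_j\le\Gamma_j$ and $\sE_t[(2W_j\langle w_j,u\rangle)^2]\le2\Gamma_j\|w_j\|^2$ for all $j$. It follows that
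\[
|\hat z_j|\le16L_a\Gamma_j/h,\qquad \sE_t\hat z_j^2\le12L_a\Gamma_j\|w_j\|^2/h^2 .
\]
Since $\eta p_j^\beta\Gamma_j=h^2/(96L_a)$, we obtain
\begin{equation}\label{eq:var}
\eta p_j^\beta|\hat z_j|\le\frac16,\qquad 2\eta\sum_jp_j^{1+\beta}\,\sE_t\hat z_j^2\le\frac V4 .
\end{equation}

\emph{Step 3: summation.} Let $j$ minimize $\|\theta_j-\theta^\star\|$, and put $\varepsilon=L_\theta\|\theta_j-\theta^\star\|$. Then $\|g_j-g^\star\|\le\varepsilon$ and $\|w_j\|\le\|\cE\|+\varepsilon$. By \eqref{eq:bias} and $\sum_ip_iw_i=0$,
\begin{align*}
\sE_t\hat z_j&\ge\tfrac12\|\cE\|^2-\tfrac12\varepsilon^2-2L_ah(\|\cE\|+\varepsilon)\ge\tfrac14\|\cE\|^2-\tfrac34\varepsilon^2-8L_a^2h^2,\\
\sE_t\langle p,\hat z\rangle&\le-\tfrac12V+2L_ah\sqrt V\le-\tfrac14V+4L_a^2h^2 .
\end{align*}
Take expectations in Lemma \ref{lem:ftrl} and use \eqref{eq:var}. The terms in $V$ cancel, leaving
\[
\sum_{t=1}^T\sE\|\cE_t\|^2\le3T\varepsilon^2+48L_a^2Th^2+\frac{768L_a}{h^2}\cdot\frac k\beta\Big(\frac Nk\Big)^\beta .
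\]
Here $(N/k)^\beta\le e$. Moreover $k/\beta\le4\psi_m(N)$. For $m\ge N$ this follows from $\psi_m(N)\ge N\ln2$, and for $m<N$ from $2+\ln(N/m)\le4\ln(1+N/m)$. Summing \eqref{eq:round} completes the proof.
\end{proof}

\begin{Remark}\label{rem:finite}
Consider models with $\rho=0$ and $|\Theta|=N\ge192$, in arbitrary dimension $d$. Their minimax regret has order $\min\{T,\sqrt{T\psi_m(N)}\}$.

For the upper bound, use $\Reg_T\le2T$ if $\psi_m(N)>T$. Otherwise apply Proposition \ref{prop:agg} to all of $\Theta$, with $h^4=\psi_m(N)/T$. For the lower bound, restrict Example \ref{ex:hard} to $\{\theta_1,\dots,\theta_N\}$. Take $R=1/2$, $T\delta^4=c_0^4\min\{T,\psi_m(N/192)\}$, and $d$ large enough for the cube to hold $N$ separated points. Then \eqref{eq:psi} with $z=N/192$ gives \eqref{eq:N}. Conclude by \eqref{eq:bayes} and $\psi_m(N/192)\ge\psi_m(N)/192$.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

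The next lemma is a moment version of the estimation bounds of \cite{STZ}, without logarithms. It is proved in Section \ref{sec:pilot}.

\begin{Lemma}\label{lem:pilot}
Under (H.1)--(H.3), the estimate in Algorithm \ref{alg:full} satisfies $\sE\|\hat\theta-\theta^\star\|^4\le CR^4$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $q\le q_\star$, we have $\ln2\le\psi_m(q^d)\le\Psi(q)\le T$. So $h\le1$ and $n\le\min\{T,3Th^2\}$.

We next check that $R/q\le h$. If $\Psi(q)=T/q^4$, then $h=1/q\ge R/q$. If $\Psi(q)=d/(\rho q^2)$, then $R^2/q^2\le\Psi(q)/n\le h^2$.

Let $\theta'$ be a point of $\hat\theta+R\,\cC_q$ closest to $\theta^\star$. Rounding moves it by at most $\|\theta'-\theta^\star\|+h$. So by Lemma \ref{lem:grid},
\[
\min_j\|\theta_j-\theta^\star\|\le h+\frac{48R}q\Big(1+\frac{\|\hat\theta-\theta^\star\|^2}{R^2}\Big).
\]
By Lemma \ref{lem:pilot}, the right side has second moment at most $Ch^2$. Apply Proposition \ref{prop:agg} conditionally on the first $n$ rounds, with $N\le q^d$. This gives
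\[
\sE[\Reg_T]\le2n+C\big(Th^2+\Psi(q)/h^2\big)\le C\sqrt{T\Psi(q)} .
\]

If $q=1$, then $N=1$, so the actions in the second stage do not depend on its responses. The estimate $\hat\theta$ is determined by the loss gradients on $\sB^d$. Hence the algorithm is loss-based.
\end{proof}

\subsection{Proof of Corollary \ref{cor:closed}}\label{sec:closed}

\begin{proof}
For $m=\infty$, equation \eqref{eq:balance} gives $q_\star=\min\{(d/\rho)^{1/(d+2)},T^{1/(d+4)}\}$ and $\Psi(q_\star)=q_\star^d$.

Now let $m\le2^d$ and $z=m^{-1}\min\{1/\rho,T/d\}$. Then $dmz/q^4\le\Psi(q)\le dmz/q^2$ for $q\ge1$. For $q\ge4$ we also have
\[
\tfrac12dm\ln q\le m\ln(q^d/2^d)\le\psi_m(q^d)\le2dm\ln q .
\]
By monotonicity, $\Psi(q_\star)$ lies between $\Psi(q)$ and $\psi_m(q^d)$ for every $q\ge1$.

If $z\le4^8$, the choices $q=4$ and $q=1$ give
\[
dm\min\{z/256,\ln2\}\le\Psi(q_\star)\le dmz .
\]
If $z>4^8$, the choices $q=z^{1/8}$ and $q=z^{1/2}$ give
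\[
\tfrac1{16}dm\ln z\le\Psi(q_\star)\le dm\ln z .
\]
In both cases $\Psi(q_\star)\asymp dm\ln(1+z)$.
\end{proof}

\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{lem:example}}\label{sec:example}

\begin{proof}
\emph{Regularity.} At most one term of $F_x(\theta)$ is nonzero. So $F_x(\theta)=\lambda v_j$ for some $\lambda\in[0,1]$ and some $j$, and $F_x$ is $(2/\delta)$-Lipschitz.

Let $b(z)=\langle v,z\rangle(1-\|z\|^2)_+^2$. For $s=\|z\|\le1$,
\[
\nabla b(z)=(1-s^2)^2v-4(1-s^2)\langle v,z\rangle z,
\]
and $\nabla b=0$ for $s\ge1$. Thus $\|\nabla b\|\le2\|v\|$. For $s<1$ the Hessian has norm at most $(12s(1-s^2)+8s^3)\|v\|\le8\|v\|$, so $\nabla b$ is $8\|v\|$-Lipschitz. On $\cA$, the gradient of $\phi$ has norm at most $4$ and is $8$-Lipschitz.

The middle term in \eqref{eq:hard} is $\delta^2b(a/\delta)$ with $v=F_x(\theta)$. Hence $f=\bar r_\theta(x,\cdot)$ satisfies
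\[
\nabla f(a)=\kappa\big(-32a+w(a)\big),\qquad \|w\|\le5,\qquad w\text{ is $16$-Lipschitz}.
\]
So $f$ is $16\kappa$-strongly concave and its gradient is $48\kappa$-Lipschitz. The gradient is also Lipschitz in $\theta$, with constant $\kappa(2\delta\cdot2/\delta+4)=8\kappa\le L_\theta$.

\emph{The optimum.} If $F_x(\theta)=\lambda v_j$ and $t\in[0,1]$, then
\[
\nabla f(t\delta v_j)=\kappa\delta\big(-32t+\lambda(1-t^2)(1-5t^2)\big)v_j .
\]
This vanishes for some $t\in[0,1/32]$. When $\lambda=1$ it vanishes at some $t_0\in[1/40,1/32]$. Let $a^\star$ be the resulting maximizer. Strong concavity gives $\sup f-f(a)\ge8\kappa\|a-a^\star\|^2$, which includes \eqref{eq:gap}. Therefore
\[
\|\nabla f(a)\|^2\le(48\kappa)^2\|a-a^\star\|^2\le288\kappa\,(\sup f-f(a)),
\]
and the left half of \eqref{eq:pl} holds. Next, $\|a+\nabla f(a)/L_a\|\le1-27\kappa/L_a$ on $\cA$, so $G_f=\nabla f$. The right half of \eqref{eq:pl} follows from strong concavity and $\gamma_a\le16\kappa$.

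\emph{Demand.} The bracket in \eqref{eq:hard} lies in $[-18,2]$, and $P\in[1/3,1]$. So $f\ge1/7$, and the purchase probability $f/P$ lies in $[1/7,4/7]$. Its derivative in $a^{(1)}$ has the sign of $P\,\partial_1f-f/3\le37\kappa-1/21<0$. In particular (H.1) holds, and all response laws are equivalent.

\emph{The loss.} In case (1), take $H=8\kappa^2\alpha^2e_ie_i^\top\one_{\{a=e_1\}}=\rho d\,e_ie_i^\top\one_{\{a=e_1\}}$, which is the Hessian of $\ell$. At $a=e_1$ and the true parameter, $\nabla_\theta\ell=-8\kappa\alpha(y-\sE y)e_i$. So Hoeffding's lemma gives (H.2). In case (2), take the Hessian $H=\rho\phi(a)^2I_d$. At the true parameter $\nabla_\theta\ell\sim\mathcal N(0,2H)$, which gives (H.2). In both cases $H\preceq I_d$ and $\bar H=\rho I_d$.

\emph{Divergences.} Two Bernoulli laws with means $p,p'\in[1/7,4/7]$ have $\chi^2$-divergence at most $9(p-p')^2$. Outside $\cA_+$, the laws $\nu_j$ and $\nu_0$ differ only in their purchase probabilities, by at most $3\kappa\delta^2|\langle v_j,U(a)\rangle|$. This gives the first term of \eqref{eq:chi}.

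On $\cA_+$ we have $U=0$. There the divergences are at most $81\kappa^2\alpha^2R^2/d\le11\rho R^2$ in case (1), and at most $e^{\rho R^2/2}-1\le\rho R^2$ in case (2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:grid}}\label{sec:grid}

\begin{proof}
If $q<6$, take $\cC_q=\{0\}$. Otherwise put $s=q/6$ and $I=\lfloor\log_2s\rfloor$. For $0\le i\le I$, take a maximal $(4^i/s)$-separated subset of $2^i\sB^d$ that contains $0$. By comparing volumes, it has at most $(1+2s2^{-i})^d\le(3s2^{-i})^d$ points. The union $\cC_q$ of these sets has at most $2(3s)^d\le q^d$ points.

If $\|z\|\le2^I$, the least $i\ge0$ with $\|z\|\le2^i$ gives $\dist(z,\cC_q)\le4^i/s\le\max\{1,4\|z\|^2\}/s$. If $\|z\|>2^I$, then $\|z\|>s/2$ and $\dist(z,\cC_q)\le\|z\|\le2\|z\|^2/s$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ftrl}}\label{sec:ftrl}

\begin{proof}
Let $O_t$ be the objective \eqref{eq:ftrl}. Let $D$ be the Bregman divergence of the function $y\mapsto-y^{1-\beta}/(\beta(1-\beta))$, whose second derivative is $y^{-1-\beta}$. Since $p_t$ has positive coordinates, $O_t(p)=O_t(p_t)-\sum_iD(p_i,p_{t,i})$ on the simplex. Hence
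\[
O_{t+1}(p_{t+1})-O_t(p_t)\le\eta\langle p_t,\hat z_t\rangle+\sum_i\sup_{y\ge0}\big[\eta\hat z_{t,i}(y-p_{t,i})-D(y,p_{t,i})\big].
\]
Write $\zeta=\eta\hat z_{t,i}$ and $p=p_{t,i}$. The bracket is concave in $y$, and its derivative at $2p$ is at most $p^{-\beta}/4-p(2p)^{-1-\beta}\le0$. So its supremum is attained in $[0,2p]$. On that interval $D(y,p)\ge p^{-1-\beta}(y-p)^2/8$, so the supremum is at most $2\zeta^2p^{1+\beta}$.

Now sum over $t$, and use $O_1(p_1)\le2N^\beta/\beta$ and $O_{T+1}(p_{T+1})\ge O_{T+1}(e_j)\ge\eta\sum_t\hat z_{t,j}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}\label{sec:pilot}

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. If $X_1,\dots,X_n$ are independent $d\times d$ matrices with $0\preceq X_t\preceq bI_d$ and $\sE X_t=I_d$, then $\sum_tX_t\succeq\frac n2I_d$ except with probability at most $de^{-n/(8b)}$.

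\begin{proof}
Since $\|\hat\theta-\theta^\star\|\le2$, we may assume that $\rho n\ge d$, so that $R^2=d/(\rho n)$. Put
\[
X_t=\bar H^{-1/2}H(x_t,a_t)\bar H^{-1/2},\qquad \zeta_t=\bar H^{-1/2}\nabla_\theta\ell(\theta^\star,x_t,a_t,y_t).
\]
These pairs are i.i.d., with $\sE X_t=I_d$ and $X_t\preceq\rho^{-1}I_d$.

A real random variable with $\sE e^{\lambda Z}\le e^{s\lambda^2}$ for all $\lambda$ is centered, and has $\sE Z^2\le2s$ and $\sE Z^4\le64s^2$. Apply this to the coordinates of $\zeta_t$, given $(x_t,a_t)$. With Minkowski's inequality we get $\sE\zeta_t=0$ and
\[
\sE\|\zeta_t\|^2\le2d,\qquad \sE\|\zeta_t\|^4\le64\,\sE(\tr X_t)^2\le64d^2/\rho .
\]
Expanding the fourth power and using $\rho n\ge1$ gives
\[
\sE\Big\|\sum_{t\le n}\zeta_t\Big\|^4\le n\,\sE\|\zeta_1\|^4+3n^2\big(\sE\|\zeta_1\|^2\big)^2\le76n^2d^2 .
\]

Let $v=\bar H^{1/2}(\hat\theta-\theta^\star)$. The optimality of $\hat\theta$ on $\sB^d$ and the Hessian bound in (H.2) imply $v^\top(\sum_tX_t)v\le-\langle\sum_t\zeta_t,v\rangle$. On the event $\sum_tX_t\succeq\frac n2I_d$, this gives
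\[
\|\hat\theta-\theta^\star\|\le\frac{\|v\|}{\sqrt\rho}\le\frac2{n\sqrt\rho}\Big\|\sum_t\zeta_t\Big\| .
\]
Therefore
\[
\sE\|\hat\theta-\theta^\star\|^4\le\frac{1216\,d^2}{(\rho n)^2}+16\,de^{-\rho n/8}\le\frac{Cd^2}{(\rho n)^2}=CR^4 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} J.-Y. Audibert and S. Bubeck, \emph{Minimax policies for adversarial and stochastic bandits}, COLT, 2009.

\bibitem{BK} G.-Y. Ban and N. B. Keskin, \emph{Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity}, Management Science, 67 (2021).

\bibitem{BR} J. Broder and P. Rusmevichientong, \emph{Dynamic pricing under a general parametric choice model}, Operations Research, 60 (2012).

\bibitem{CEEO} N. Cesa-Bianchi, K. Eldowa, E. Esposito and J. Olkhovskaya, \emph{Improved regret bounds for bandits with expert advice}, arXiv:2406.16802.

\bibitem{CDFW} J. Chai, Y. Duan, J. Fan and K. Wang, \emph{Localized exploration in contextual dynamic pricing achieves dimension-free regret}, arXiv:2412.19252.

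\bibitem{CIM} Z. Chase, S. Ito and I. Mehalel, \emph{A tight lower bound for non-stochastic multi-armed bandits with expert advice}, arXiv:2511.00257.

\bibitem{FKM} A. D. Flaxman, A. T. Kalai and H. B. McMahan, \emph{Online convex optimization in the bandit setting: gradient descent without a gradient}, SODA, 2005.

\bibitem{FKQR} D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin, \emph{The statistical complexity of interactive decision making}, arXiv:2112.13487.

\bibitem{FR} D. J. Foster and A. Rakhlin, \emph{Beyond UCB: Optimal and efficient contextual bandits with regression oracles}, ICML, 2020.

\bibitem{Ito} S. Ito, \emph{On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice}, NeurIPS, 2024.

\bibitem{Kale} S. Kale, \emph{Multiarmed bandits with limited expert advice}, COLT, 2014.

\bibitem{KNS} H. Karimi, J. Nutini and M. Schmidt, \emph{The Polyak--\L ojasiewicz paper: A 10-year retrospective}, arXiv:2611.17745.

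\bibitem{Pierce} J. N. Pierce, \emph{Asymptotic quantizing error for unbounded random variables}, IEEE Transactions on Information Theory, 16 (1970).

\bibitem{RGL} P. Richt\'arik, K. Gruntkowska and H. Li, \emph{Broximal gradient descent: A projection-free sister of projected gradient descent}, arXiv:2605.08850.

\bibitem{Shamir} O. Shamir, \emph{On the complexity of bandit and derivative-free stochastic convex optimization}, COLT, 2013.

\bibitem{STZ} L. Szpruch, T. Treetanthiploet and Y. Zhang, \emph{$\epsilon$-Policy gradient for online pricing}, arXiv:2405.03624.

\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Foundations of Computational Mathematics, 12 (2012).

\bibitem{XZ} Y. Xu and A. Zeevi, \emph{Upper counterfactual confidence bounds: a new optimism principle for contextual bandits}, arXiv:2007.07876.

\bibitem{ZJY} Z. Zhao, F. Jiang and Y. Yu, \emph{Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints}, arXiv:2406.02424.

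\end{thebibliography}

\end{document}
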